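# Optimal Ridge Regression Is Sample-Monotonic Beyond Gaussian Data and Linear Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakkiran, Venkat, Kakade and Ma proved that an extra sample never increases the expected risk of optimally tuned ridge regression, provided the covariates are isotropic Gaussian and the response is linear with independent Gaussian noise. Later work treated much more general data, but only in a limit where the effect of one sample vanishes. We prove an exact finite-sample inequality for general data. The covariates may be anisotropic, discrete or dependent, as long as their quadratic forms concentrate. The regression function may be nonlinear and the noise heteroscedastic. Once either the sample size or the effective rank passes a threshold, each new sample lowers the optimal risk by an explicit amount. The threshold is polynomial in two moment constants and logarithmic in a condition number. In particular, for isotropic covariates in high enough dimension the whole learning curve is monotone. A counterexample shows that a threshold is needed, and that sub-Gaussian tails cannot replace concentration of quadratic forms.

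## 1 Introduction

The test risk of least squares can rise sharply as the number of samples approaches the number of parameters. This is the sample-wise form of double descent (Belkin et al., 2019; Hastie et al., 2022). Nakkiran, Venkat, Kakade and Ma (2021), henceforth NVKM, showed that a well-chosen ridge penalty removes the peak. Their Theorem 1 states that the optimally tuned risk with $n+1$ samples is at most that with $n$ samples, when $x\sim\mathcal N(0,I_d)$ and $y$ is a linear function of $x$ plus independent Gaussian noise.

Their proof uses the model heavily: symmetry reduces the risk to a function of the singular values, and the optimal penalty then has a closed form. They also give a two-dimensional distribution, non-Gaussian and heteroscedastic, for which the conclusion fails. This raises the question we study:

*Away from the Gaussian linear model, which is typical: the theorem or the counterexample?*

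**Our Contributions.** We show that the theorem is typical.

1. **Monotonicity for general distributions.** Assume that quadratic forms in the whitened covariates concentrate, with constant $K$, and that the response is at most $L$ times the noise level in a moment sense. Then optimally tuned ridge regression is monotone at every $n$ with
$$n+\text{effective rank}\ \ge\ \mathrm{poly}(K,L)\cdot\big(1+\log(\text{condition number})\big).$$
No form is assumed for $\mathbb E[y\mid x]$. For isotropic covariates with $d\ge \mathrm{poly}(K,L)$, this covers all $n\ge1$. (See Theorem 1 and Corollary 2.)

2. **The value of one sample.** The same theorem bounds the decrease in risk from below. The constant in this bound cannot be improved by more than a factor of two.

3. **Limits of monotonicity.** In every dimension there is an isotropic, uniformly sub-Gaussian problem with a linear regression function on which $200d$ samples are worse than $d$ samples. Hence the threshold must grow polynomially with $K$. (See Theorem 4.)

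Three remarks clarify the scope.

**Exact vs Asymptotic.** We compare expected risks at $n$ and $n+1$ with no error term and no exceptional event. The ratio $d/n$ is unrestricted. The optimal penalty may be zero, as can happen for anisotropic data (Kobak et al., 2020).

**Concentration vs Symmetry.** Theorem 1 uses no symmetry, and so it must exclude some small problems. For linear homoscedastic responses, a weak symmetry of the covariates removes the threshold (Theorem 3). That short observation contains the theorem of NVKM for all $n$ and $d$.

**What is not covered.** We need many finite moments and a positive lower bound on the noise. As in NVKM, the penalty is tuned with knowledge of the distribution. For anisotropic Gaussian covariates, Theorem 1 gives the inequality in their Conjecture 1 above the threshold, and says nothing below it.

### 1.1 Related Works

Loog et al. (2019) studied risk monotonicity and showed that empirical risk minimization can violate it. Bousquet et al. (2022) and Patil et al. (2022) restore forms of monotonicity by modifying the learner. We leave the ridge estimator unchanged.

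The limiting risk of ridge regression as $n,d\to\infty$ proportionally was analyzed by Dicker (2016), Dobriban and Wager (2018), Wu and Xu (2020) and Hastie et al. (2022). The closest result to ours is Theorem 6 of Patil and Du (2023). They prove that the limiting optimal risk is monotone in $\lim d/n$. They allow an arbitrary response and covariates $\Sigma^{1/2}z$, where $z$ has i.i.d. entries and $\Sigma$ has bounded condition number and a limiting spectrum. Patil, Du and Tibshirani (2024) extend this to distribution shift.

These results compare sample sizes that differ by a constant fraction. Ours compares consecutive sample sizes, and allows dependent coordinates and exponentially large condition numbers. In exchange we need more moments than their $4+\mu$, as well as a noise floor. The idea of changing the penalty with the sample size so as to hold the *effective* regularization fixed comes from this asymptotic literature; see also Simon et al. (2024).

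Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) approximate the ridge risk non-asymptotically. Their error terms exceed the relative change of order $1/n$ caused by one sample, and their bounds hold with high probability, so they do not order the expected risks. Our Lemma 1 adapts the martingale interpolation of Cheng and Montanari. We never approximate the risk itself, and instead estimate the difference of two risks directly.

## 2 Sample Monotonicity for General Distributions

Let $(x,y)\in\mathbb R^d\times\mathbb R$ be random. Suppose $\Sigma=\mathbb E[xx^T]$ has eigenvalues $s_1\ge\dots\ge s_d>0$, and put $z=\Sigma^{-1/2}x$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. We assume the following for some $K,L\ge1$ and $\sigma>0$.

**(A)** For every symmetric matrix $\Gamma$, $\ \|z^T\Gamma z-\operatorname{tr}\Gamma\|_{100}\le K\|\Gamma\|_F$.

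**(B)** $\operatorname{Var}(y\mid x)\ge\sigma^2$ almost surely, and $\|y\|_8\le L\sigma$.

The exponents are not optimized. Assumption (A) holds with $K$ independent of $d$ in each of these cases:

- The coordinates of $z$ are independent and centered, with bounded 200th moments (Bai and Silverstein, 2010, Lemma B.26).
- The vector $x$ is centered and log-concave. Here $\operatorname{Var}(z^T\Gamma z)=O(\|\Gamma\|_F^2)$ by Letwin (2026), and the $L^2$ and $L^{100}$ norms of a quadratic polynomial are comparable (Carbery and Wright, 2001).
- The vector $z$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector $g$. Applying the inequality $\|h-\mathbb Eh\|_q\le C_q\||\nabla h|\|_q$ (Pisier, 1986) to $z^T\Gamma z$ and then to $|\Gamma z|$ gives $K=O(1+\Lambda^2)$. This includes the features $x=\mathrm{ReLU}(Wg)$ for fixed $W$, with $\Lambda=\|W\|/\sqrt{s_d}$.

Given $n\ge 1$ i.i.d. samples, with data matrix $X$ and responses $\vec y$, define
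$$\hat\beta_{n,\lambda}=(X^TX+\lambda I)^{-1}X^T\vec y,\qquad R_n(\lambda)=\mathbb E\big(\langle x,\hat\beta_{n,\lambda}\rangle-y\big)^2 .$$
The expectation is over the training set and an independent test point. At $\lambda=0$ and $\lambda=\infty$ we define the estimator by its limit.

The norm $|\hat\beta_{n,\lambda}|$ is non-increasing in $\lambda$ and at most $|\vec y|/(2\sqrt\lambda)$. So $R_n$ is continuous on $[0,\infty]$, by dominated convergence, or by Fatou's lemma at $0$ if $R_n(0)=\infty$. Let $\lambda_n^{\rm opt}$ be any minimizer and $R_n^{\rm opt}$ the minimum.

Put $\mathrm{df}_k(\kappa)=\sum_j\big(s_j/(s_j+\kappa)\big)^k$. The *effective regularization* $\kappa=\kappa_n(\lambda)$ is the unique positive solution of
$$n=\lambda/\kappa+\mathrm{df}_1(\kappa),$$
again extended to $\lambda\in\{0,\infty\}$ by limits. Finally, define the effective rank and a truncated condition number by
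$$r=\operatorname{tr}\Sigma/s_1,\qquad \chi_n=s_1/s_{\min(d,2n)} .$$

**Theorem 1.** *There is an absolute constant $A$ with the following property. If (A) and (B) hold and*
$$n+r\ \ge\ (2KL)^A\log(e\chi_n),\tag{1}$$
*then*
$$R_{n+1}^{\rm opt}\ \le\ R_n^{\rm opt}-\frac{\sigma^2\,\mathrm{df}_2\big(\kappa_n(\lambda_n^{\rm opt})\big)}{2(n+1)^2}.\tag{2}$$
*In particular $R_{n+1}^{\rm opt}\le R_n^{\rm opt}$, with strict inequality if $\mathbb E[xy]\neq0$.*

**Corollary 2.** *Assume (A) and (B). If $\Sigma=I_d$ and $d\ge(2KL)^A$, then $R_{n+1}^{\rm opt}\le R_n^{\rm opt}$ for every $n\ge1$.*

For power-law spectra $\log\chi_n=O(\log n)$, so (1) holds beyond a sample size that does not depend on $d$. Also, any fixed $x$ with 200 finite moments satisfies (A) for some $K$. Under (B), its learning curve is therefore eventually monotone.

The factor $1/2$ in (2) cannot be replaced by a number larger than $1$. Indeed, in the model of NVKM with $d$ fixed and nonzero signal, $R_n^{\rm opt}-\sigma^2\le\sigma^2d/(n-d-1)$ for large $n$, while $\mathrm{df}_2\to d$. Summing (2) over all sample sizes from $n$ on gives the claim.

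The proof shows that one of two penalties works with $n+1$ samples: the old penalty $\lambda$, or $\lambda+\kappa$. If the first fails, then the current error is nearly orthogonal to the update made by a new sample. This is the property needed for the second to succeed.

**Conventions.** We rescale $y$ so that $\sigma=1$, and set $M=25L^2$. In the rest of this section and in the Appendix, $\lesssim$ and $O(\cdot)$ hide factors $(2KL)^{A'}$ with $A'$ absolute. A quantity is *small* if it is below $(2KL)^{-A'}$ for a large enough absolute $A'$. The constant $A$ is chosen last.

For $\lambda>0$ put
$$H=n\kappa,\qquad \rho^2=\mathrm{df}_2(\kappa)/n^2 .$$
We use four elementary facts:
$$\frac{d\lambda}{d\kappa}=n-\mathrm{df}_2(\kappa),\qquad \rho^2\le\frac1{\max(n,r)},\qquad s_1>\kappa\Rightarrow r\le2n,\qquad \max(\kappa,s_d)\ge s_{\min(d,2n)}.\tag{3}$$
The first follows by differentiation. For the next two, let $F=s_1/(s_1+\kappa)$ and note that $rF\le\mathrm{df}_1<n$ and $\mathrm{df}_2\le F\,\mathrm{df}_1$. For the last, $\mathrm{df}_1<n$ forces $s_{2n}<\kappa$ when $d\ge2n$. In particular, (1) makes $\rho$ small for every $\lambda$.

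We call $(n,\lambda)$ *$M$-stable* if $n\rho^2\le1-1/M$. Increasing $\lambda$ preserves this property. We call $\lambda$ *regular* if in addition $\lambda\ge\frac12\rho^4\max(\kappa,s_d)$.

Let $\theta=\mathbb E[zy]$, so that $|\theta|\le L$. For a given sample and penalty, define
$$B=\lambda\Sigma^{1/2}(X^TX+\lambda I)^{-1}\Sigma^{1/2},\qquad G=(XX^T+\lambda I)^{-1},\qquad \Phi=\Sigma^{1/2}X^TG,\qquad \delta=\Phi\vec y-\theta .$$
Then
$$R_n(\lambda)=\mathbb E(y-\langle z,\theta\rangle)^2+\mathbb E|\delta|^2 .$$
We also have $B^{-1}=\Sigma^{-1}+\lambda^{-1}\sum_iz_iz_i^T$, so $B\preceq\Sigma$ and $B$ increases with $\lambda$.

Let $B_i$ and $\delta_i$ be computed without sample $i$. Let $\phi_i$ be the $i$th column of $\Phi$, and put
$$U_i=\lambda+z_i^TB_iz_i,\qquad e_i=y_i-\langle z_i,\theta+\delta_i\rangle .$$
The Sherman–Morrison formula gives the standard leave-one-out identities
$$\phi_i=B_iz_i/U_i,\qquad G_{ii}=1/U_i,\qquad (G\vec y)_i=e_i/U_i,\qquad \delta=\delta_i+\phi_ie_i .\tag{4}$$

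The next four lemmas are proved in the Appendix.

**Lemma 1.** *Suppose $(n,\lambda)$ is $2M$-stable and $\rho$ is small. For a sample of size $n$, the following hold with probability $1-O(\rho^{31})$:*

*(a) $\lambda+\operatorname{tr}B=H\,(1+O(\rho^{2/3}))$;*

*(b) $\|B\|_F^2=\dfrac{\rho^2H^2}{1-n\rho^2}\,(1+O(\rho^{1/6}))$;*

*(c) $U_n\ge H/2$ and $|\phi_n|^2\lesssim\rho^{5/3}$.*

**Lemma 2.** *Assume (1). If $R_n(\lambda)\le2L^2$, then $(n,\lambda)$ is $M$-stable.*

**Lemma 3.** *Assume (1), and let $\lambda$ be regular. With $n$ or $n+1$ samples and any penalty at least $\lambda$, we have $\||\delta|\|_4\lesssim\rho^{-5}$, where $\rho$ is computed at $(n,\lambda)$.*

**Lemma 4.** *Assume (1). Let $\lambda_0\in(0,\infty)$ satisfy $R_n(\lambda_0)\le2L^2$, and let $\rho_0$ be the value of $\rho$ at $\lambda_0$. There is a regular $\lambda$ with*
$$\rho=\rho_0(1+O(\rho_0^4)),\qquad R_n(\lambda)\le R_n(\lambda_0)+O(\rho_0^{17/6}).$$

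The main step is the following comparison.

**Lemma 5.** *Assume (1). If $\lambda$ is regular and $R_n(\lambda)\le3L^2$, then*
$$\min\{R_{n+1}(\lambda),\,R_{n+1}(\lambda+\kappa)\}\le R_n(\lambda)-\frac{3\,\mathrm{df}_2(\kappa)}{4(n+1)^2}.$$

*Proof of Lemma 5.* We work with $N=n+1$ samples, so the leave-one-out quantities use $n$ samples. A prime marks a quantity computed with the penalty $\lambda'=\lambda+\kappa$. Note that $\mathrm{df}_2(\kappa)/N^2$ lies in $[\rho^2/4,\rho^2]$. By (3), $H'=n\kappa_n(\lambda')$ satisfies $\kappa\le H'-H\le\kappa/(1-n\rho^2)$. Hence $H'=N\kappa(1+O(\rho^2))$.

Let $\Omega_i$ be the event that parts (a) and (b) of Lemma 1 hold for both $B_i$ and $B_i'$. It does not depend on sample $i$. Let $\Omega$ be the event that, for every $i$, the event $\Omega_i$ occurs and
$$|z_i^T\Gamma z_i-\operatorname{tr}\Gamma|\le\rho^{-1/3}\|\Gamma\|_F\qquad\text{for }\Gamma\in\{B_i,\ B_i^2,\ B_i',\ B_i'^2\}.$$
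This event is invariant under permutations of the samples. Since $\rho'\le\rho$ and $N\le2\rho^{-2}$, Lemma 1 and (A) give $\mathbb P(\Omega^c)\lesssim\rho^{29}$. On $\Omega$,
$$U_i=H(1+O(\rho^{2/3})),\qquad U_i'=N\kappa(1+O(\rho^{2/3})),\qquad |\phi_i|^2+|\phi_i'|^2\lesssim\rho^{5/3}.\tag{5}$$

Assumption (A) implies $\mathbb E\langle v,z\rangle^4\le2K^2|v|^4$. With Lemma 3, this shows that each $W\in\{\delta,\delta',\delta_i,\delta_i',e_i\}$ has $L^4$ norm $O(\rho^{-5})$. By Cauchy–Schwarz,
$$\mathbb E[|W|^2\mathbf 1_{\Omega^c}]\lesssim\rho^{-10}\rho^{29/2}\le\rho^4.\tag{6}$$
Write $\|W\|_\Omega^2=\mathbb E[|W|^2\mathbf 1_\Omega]$.

*Step 1: the four estimators are close.* We have $\mathbb E|\delta_i|^2\le\mathbb Ee_i^2=R_n(\lambda)\lesssim1$. Condition on the samples other than $i$, and suppose $\Omega_i$ occurs. Then $|B_iz_i|$ has $L^4$ norm $O(\rho H)$, and $e_i$ has $L^4$ norm $O(1+|\delta_i|)$. By (4) and (5),
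$$\|\delta-\delta_i\|_\Omega=\|\phi_ie_i\|_\Omega\lesssim\rho.\tag{7}$$

The resolvent identity gives $G'=(I+\kappa G)^{-1}G$ and
$$\delta'-\delta=-\kappa\,\Phi G'\vec y.\tag{8}$$
In particular $|G'\vec y|\le|G\vec y|$. By (4) and (5), on $\Omega$ we have
$$\sum_ie_i'^2\lesssim\sum_ie_i^2,\qquad |\delta'-\delta|^2\le\kappa^2\|\Phi\|_F^2|G\vec y|^2\lesssim\frac{\rho^{5/3}}N\sum_ie_i^2 .$$
By exchangeability, $\|e_i'\|_\Omega\lesssim1$. Thus both $\|\delta'-\delta\|_\Omega$ and $\|\delta'-\delta_i'\|_\Omega=\|\phi_i'e_i'\|_\Omega$ are $O(\rho^{5/6})$. Combining these bounds with (6) and (7),
$$\|\delta'-\delta_i\|_\Omega\lesssim\rho^{5/6},\qquad \mathbb E(e_i'-e_i)^2=\mathbb E|\delta_i'-\delta_i|^2\lesssim\rho^{5/3}.\tag{9}$$
The equality holds because $z_i$ is independent of $(\delta_i,\delta_i')$ and $\mathbb E[z_iz_i^T]=I$.

*Step 2: keeping the penalty.* Define
$$a=H^{-1}\,\mathbb E[\mathbf 1_{\Omega_i}\delta_i^TB_i\delta_i]\ge0,\qquad V=H^{-1}\mathbf 1_{\Omega_i}\delta_i^TB_iz_i .$$
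On $\Omega_i$ we have $\|B_i\|\lesssim\rho H$, so $\mathbb EV^2\lesssim\rho a$. Given the other samples, the mean of $z_ie_i$ is $-\delta_i$. This uses only the definition of $\theta$, and no model for $y$. Hence $\mathbb E[Ve_i]=-a$.

On $\Omega$ we have $\langle\delta_i,\phi_i\rangle=V(1+O(\rho^{2/3}))$. By (4), (6) and (7),
$$\begin{aligned}R_n(\lambda)-R_N(\lambda)&=\mathbb E\big[\mathbf 1_\Omega\big(-2\langle\delta_i,\phi_i\rangle e_i-|\phi_ie_i|^2\big)\big]+O(\rho^4)\\&\ge2a-O(\rho^{2/3}\sqrt{\rho a})-O(\rho^2)\\&\ge a-C_1\rho^2\end{aligned}$$
for some $C_1\lesssim1$. If $a\ge(C_1+1)\rho^2$, the lemma follows. So assume $a\lesssim\rho^2$. Then (5) and (9) give
$$\|\langle\delta',\phi_i\rangle\|_\Omega\le\|\langle\delta_i,\phi_i\rangle\|_\Omega+\big\||\phi_i|\,|\delta'-\delta_i|\big\|_\Omega\lesssim\sqrt{\rho a}+\rho^{5/3}\lesssim\rho^{3/2}.\tag{10}$$

*Step 3: raising the penalty.* Let $\bar\delta=N^{-1}\sum_i\delta_i$. By exchangeability,
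$$R_n(\lambda)-R_N(\lambda')=\mathbb E|\delta_i-\delta'|^2+2\,\mathbb E\langle\delta',\bar\delta-\delta'\rangle.\tag{11}$$
We first bound the cross term. By (4) and (8), $\bar\delta-\delta'=N^{-1}\sum_i\phi_iv_i$, where
$$v_i=\Big(\frac{N\kappa}{U_i'}-1\Big)e_i'+(e_i'-e_i).$$
The choice of $\lambda'$ makes these coefficients small: (5) and (9) give $\|v_i\|_\Omega\lesssim\rho^{2/3}$. With (6) and (10), we obtain
$$|\mathbb E\langle\delta',\bar\delta-\delta'\rangle|\lesssim\rho^{3/2}\rho^{2/3}+\rho^4\lesssim\rho^{13/6}.\tag{12}$$

For the first term in (11), condition on all covariates and on all responses except $y_i$. Then $\delta'-\delta_i$ equals $\phi_i'y_i$ plus a constant vector. By (B) and (5),
$$\mathbb E|\delta_i-\delta'|^2\ge\mathbb E|\phi_i'|^2\ge\frac{1-O(\rho^{2/3})}{(N\kappa)^2}\,\mathbb E[\mathbf 1_\Omega|B_i'z_i|^2].$$
Replacing $\Omega$ by $\Omega_i$ changes the last expectation by $O(\rho^2H^2\,\mathbb P(\Omega^c)^{1/2})$. Since $B_i'\succeq B_i\succeq0$, Lemma 1(b) gives
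$$\mathbb E[\mathbf 1_{\Omega_i}|B_i'z_i|^2]=\mathbb E[\mathbf 1_{\Omega_i}\|B_i'\|_F^2]\ge(1-O(\rho^{1/6}))\rho^2H^2 .$$
Finally, $\rho^2H^2/(N\kappa)^2=\mathrm{df}_2(\kappa)/N^2$. So (11) and (12) yield
$$R_n(\lambda)-R_N(\lambda')\ge(1-O(\rho^{1/6}))\,\mathrm{df}_2(\kappa)/N^2 .$$
As $\rho$ is small, this proves the lemma. ∎

*Proof of Theorem 1.* Let $\lambda_0\in(0,\infty)$ satisfy $R_n(\lambda_0)\le2L^2$. Apply Lemma 5 to the regular penalty supplied by Lemma 4. The loss $O(\rho_0^{17/6})$ is a small multiple of $\rho_0^2$, so
$$R_{n+1}^{\rm opt}\le R_n(\lambda_0)-\frac{\mathrm{df}_2(\kappa_n(\lambda_0))}{2(n+1)^2}.$$
Since $R_n^{\rm opt}\le R_n(\infty)=\mathbb Ey^2\le L^2$, we may let $\lambda_0\to\lambda_n^{\rm opt}$. This gives (2).

As $\lambda\to\infty$, we have $\lambda\hat\beta_{n,\lambda}\to X^T\vec y$ in $L^2$. Therefore
$$R_n(\lambda)=\mathbb Ey^2-2n|\mathbb E[xy]|^2/\lambda+o(1/\lambda).$$
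If $\mathbb E[xy]\ne0$, it follows that $\lambda_n^{\rm opt}<\infty$, and the decrease in (2) is positive. ∎

## 3 Sample Monotonicity under Symmetry

For linear homoscedastic responses, symmetry can take the place of (1). The argument is that of NVKM, with one change: the full orthogonal group is not needed.

**Theorem 3.** *Suppose $\Sigma=I_d$, $\mathbb E[y\mid x]=\langle x,\beta^*\rangle$ and $\operatorname{Var}(y\mid x)=\sigma^2>0$. Suppose the law of $x$ is invariant under a group of orthogonal matrices whose only invariant subspaces are $\{0\}$ and $\mathbb R^d$. Then $R_{n+1}^{\rm opt}\le R_n^{\rm opt}$ for all $n$ and $d$.*

Signed permutations form such a group, so i.i.d. symmetric coordinates are covered.

*Proof.* If $\beta^*=0$, then $R_n^{\rm opt}=\sigma^2$ for all $n$. Otherwise let $S=X^TX$, with eigenvalues $\mu_j$. The symmetric matrix $\mathbb E(S+\lambda I)^{-2}$ commutes with the group. Its eigenspaces are invariant, so it is a multiple of $I$. The bias–variance decomposition gives
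$$R_n(\lambda)=\sigma^2+\mathbb E\sum_{j=1}^d\frac{\lambda^2|\beta^*|^2/d+\sigma^2\mu_j}{(\mu_j+\lambda)^2}.$$
Each summand is minimized at $\lambda^*=d\sigma^2/|\beta^*|^2$. Thus $R_n^{\rm opt}=\sigma^2+\sigma^2\,\mathbb E\operatorname{tr}(S+\lambda^*I)^{-1}$, which cannot increase when a sample is added. ∎

## 4 Counterexamples to Monotonicity

One might hope to drop the threshold in Theorem 1, or to assume light tails in place of (A). The next example rules out both. Like the two-dimensional example of NVKM, it uses rare noisy samples. Here they also have large norm, so any penalty strong enough to suppress them suppresses the signal too.

**Theorem 4.** *For every $d\ge1$ there is a distribution with the following properties.*

1. *The vector $x$ is rotationally invariant with $\Sigma=I_d$. Its marginals $\langle v,x\rangle$, $|v|=1$, are sub-Gaussian with an absolute constant.*
2. *The function $\mathbb E[y\mid x]$ is linear, and (B) holds with an absolute constant $L$.*
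3. *$R_{200d}^{\rm opt}\ge R_d^{\rm opt}+0.05$.*

*Proof.* Let $p=1/8000$. Call a sample *rare* with probability $p$. Let $x$ have a uniformly random direction, and let $y=\langle x,\beta^*\rangle\pm\nu$, with $|\beta^*|=1$ and an independent fair sign. The norm and noise level are
$$(|x|^2,\ \nu)=\begin{cases}\big(d/(2p),\ 1/(10p)\big)&\text{for rare samples},\\ \big(d/(2(1-p)),\ 1/10\big)&\text{otherwise}.\end{cases}$$
Properties 1 and 2 are immediate. Put $S=X^TX$ and $w=(S+\lambda I)^{-1}x_1$. The excess risk is a squared bias plus a variance:
$$\lambda^2\,\mathbb E|(S+\lambda I)^{-1}\beta^*|^2+n\,\mathbb E[\nu_1^2|w|^2].$$

For a unit vector $v$ and $\Gamma\succ0$, we have $v^T\Gamma^{-1}v\ge1/(v^T\Gamma v)$. Taking $v=x_1/|x_1|$ and using Jensen's inequality,
$$\mathbb E[\langle x_1,w\rangle\mid x_1]\ge\frac{|x_1|^2}{|x_1|^2+n+\lambda},\qquad \mathbb E[|w|^2\mid x_1]\ge\frac{|x_1|^2}{(|x_1|^2+n+\lambda)^2}.\tag{13}$$
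For an upper bound, let $h=x_1^T(S-x_1x_1^T+\lambda I)^{-1}x_1$. Then
$$|w|^2\le \frac{h}{\lambda(1+h)^2}\le\frac{\min(1,1/h)}\lambda,\qquad \mathbb E[1/h\mid x_1]\le\frac{n+\lambda}{|x_1|^2}.\tag{14}$$

First take $n=\lambda=d$. By rotational invariance, (13), and $|x_1|^2\ge d/2$, the squared bias is at most
$$d^{-1}\,\mathbb E\operatorname{tr}\big[\lambda(S+\lambda I)^{-1}\big]=1-\mathbb E\langle x_1,w\rangle\le4/5 .$$
By (14), rare samples contribute at most $0.04$ to the variance, and the others at most $0.01$. The optimal excess risk is therefore at most $0.85$.

Now take $n=200d$. If $\lambda\ge19n$, Jensen's inequality shows that the squared bias is at least $(\lambda/(\lambda+n))^2>0.9$. If $\lambda\le19n$, note that rare samples have $|x|^2=20n$. By (13), they contribute at least $np\,(10p)^{-2}/(80n)=1$ to the variance. The endpoints $\lambda=0,\infty$ follow by continuity. ∎

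Diagonalizing $\Gamma$ and using Property 1 shows that this example satisfies (A) with $K$ an absolute multiple of $\sqrt d$. Monotonicity fails at some $n\ge d$. So the threshold in (1) must be at least of order $K^2$.

## 5 Discussion and Conclusion

Exact sample monotonicity of tuned ridge regression does not require Gaussian covariates or a correctly specified model. Above a threshold, it follows from concentration of quadratic forms and a bounded signal-to-noise ratio. Concentration gives all samples nearly the same weight in the fit. As a result, deleting a random sample acts on average like a change in the penalty, and it also adds variance. Equation (11) expresses this comparison, and Theorem 4 shows how it can fail when the weights are unequal.

**Open Questions.** First, we do not know whether the factor $\log(e\chi_n)$ is needed. It enters only in Lemma 3, to control exponentially rare designs that are close to singular. Second, the moment assumptions are probably far from minimal, and it would be useful to allow noiseless nonlinear responses. Finally, one can ask whether a similar comparison gives monotonicity in the number of random features.

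## A Appendix

We prove Lemmas 1–4 in order, keeping the conventions of Section 2.

### A.1 Resolvent Estimates

*Proof of Lemma 1.* We reveal the samples one at a time, and let each replace a deterministic term. Put $\ell=\lambda/H$. For $0\le m\le n$, define
$$T_m=\Big(H\Sigma^{-1}+\ell^{-1}\sum_{i\le m}z_iz_i^T+(n-m)I\Big)^{-1},\qquad a_m=\ell+\operatorname{tr}T_m-1,\qquad f_m=\operatorname{tr}T_m^2 .$$
Then $a_0=0$, $f_0=\rho^2$ and $T_n=B/H$.

Let $\bar f_m=1/(\rho^{-2}-m)$, which lies in $[\rho^2,2M\rho^2]$ by stability. For $m<n$ let $t_m=\min\{\rho,1/(n-m)\}$. Since $n\le\rho^{-2}$,
$$\rho^2\le t_m\le\rho,\qquad\sum_{m<n}t_m\le1+\log n\lesssim\rho^{-1/6},\qquad\sum_{m<n}t_m^2\lesssim\rho,\qquad\sum_{m<n}\bar f_m\le\log(2M).\tag{15}$$
Let $m_*$ be the first $m$ with $|a_m|>1/8$ or $f_m/\bar f_m\notin[1/2,2]$. If there is none, let $m_*=n$.

Fix $m<m_*$. Then $\|T_m\|\le\min\{\sqrt{f_m},1/(n-m)\}\lesssim t_m$. So $T=(T_m^{-1}-I)^{-1}$ is positive definite, with $\|T\|\lesssim t_m$ and $\operatorname{tr}T^2\le2f_m$. Expanding $T_m=T(I+T)^{-1}$ gives
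$$\operatorname{tr}T=\operatorname{tr}T_m+\operatorname{tr}T^2+O(t_m\rho^2),\qquad\operatorname{tr}T^2=f_m+2\operatorname{tr}T^3+O(t_m^2\rho^2).$$
Define
$$Q_{j,m}=z_{m+1}^TT^jz_{m+1},\qquad D_{j,m}=Q_{j,m}-\operatorname{tr}T^j,\qquad u_m=\ell+Q_{1,m}.$$
By Sherman–Morrison, $T_{m+1}=T-Tz_{m+1}z_{m+1}^TT/u_m$. Hence
$$a_{m+1}-a_m=-D_{2,m}+Q_{2,m}(1-1/u_m)+O(t_m\rho^2),\tag{16}$$
$$f_{m+1}-f_m=-2D_{3,m}+2Q_{3,m}(1-1/u_m)+Q_{2,m}^2/u_m^2+O(t_m^2\rho^2).\tag{17}$$

Set $D_{j,m}=0$ for $m\ge m_*$. For each $j$ these variables are martingale differences, and (A) gives $\|D_{j,m}\|_{100}\lesssim\rho\,t_m^{j-1}$. Burkholder's inequality states that martingale differences $D_m$ satisfy, for $q\ge2$,
$$\Big\|\max_k\Big|\sum_{m<k}D_m\Big|\Big\|_q\le C_q\Big(\sum_m\|D_m\|_q^2\Big)^{1/2}.$$
Combine this with (15), Markov's inequality and a union bound. Outside an event of probability $O(n\rho^{100/3})=O(\rho^{31})$, for all $m$ and $k$,
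$$|D_{1,m}|\le\rho^{2/3},\quad|D_{2,m}|\le\rho^{2/3}t_m,\quad\Big|\sum_{m<k}D_{2,m}\Big|\le\rho^{2/3},\quad\Big|\sum_{m<k}\frac{D_{3,m}}{f_m^2}\Big|\le\rho^{-11/6}.\tag{18}$$
Assume (18) from now on.

For $m<m_*$ we have $|u_m-1|\le|a_m|+2\rho^{2/3}\le1/4$. By (15) and (18), $\sum_{m<m_*}Q_{2,m}\le4\log(2M)+1$. Summing (16) gives, for $k\le m_*$,
$$|a_k|\le O(\rho^{2/3})+2\sum_{m<k}Q_{2,m}|a_m| .$$
The discrete Grönwall inequality costs a factor at most $e^2(2M)^8\lesssim1$. Thus $|a_k|\lesssim\rho^{2/3}$ for $k\le m_*$, and $|u_m-1|\lesssim\rho^{2/3}$ for $m<m_*$.

Next, for $m<m_*$,
$$Q_{2,m}=f_m+O(\rho^{2/3}t_m)\lesssim\rho^{5/3},\qquad Q_{3,m}\le\|T\|Q_{2,m}\lesssim\rho^{5/3}t_m .$$
Inserting these bounds in (17) and using $t_m\ge\rho^2$, we get
$$f_{m+1}-f_m=f_m^2-2D_{3,m}+O(\rho^{7/3}t_m),\qquad|f_{m+1}-f_m|\lesssim\rho^{5/3}t_m .$$
The increment is a small fraction of $f_m$, so we may expand the reciprocal:
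$$\frac1{f_{m+1}}-\frac1{f_m}=-1+\frac{2D_{3,m}}{f_m^2}+O(\rho^{-5/3}t_m).$$
By (15) and (18), $|1/f_k-1/\bar f_k|\lesssim\rho^{-11/6}$ for $k\le m_*$. Hence $f_k=\bar f_k(1+O(\rho^{1/6}))$.

Neither stopping condition holds at $m_*$, so $m_*=n$. This proves (a) and (b). At $m=n-1$, the matrix $HT$ is the matrix $B$ of the first $n-1$ samples. Therefore $U_n=Hu_{n-1}$ and $|\phi_n|^2=Q_{2,n-1}/u_{n-1}^2$, which gives (c). ∎

### A.2 Good Penalties Are Stable

*Proof of Lemma 2.* Suppose $(n,\lambda)$ is not $M$-stable. Choose $\kappa_1>\kappa$ with $\mathrm{df}_2(\kappa_1)=(1-1/M)n$, and put $\kappa_2=(1+1/M)\kappa_1$. Let $\lambda<\lambda_1<\lambda_2$ be the corresponding penalties. We have
$$\mathrm{df}_2(\kappa_2)\ge(1+1/M)^{-2}\mathrm{df}_2(\kappa_1)\ge(1-3/M)n,$$
so (3) gives $\lambda_2-\lambda_1\le3n\kappa_1/M^2$.

Let $u(\mu)=\mu+\operatorname{tr}B(\mu)$. Lemma 1(a) applies at $\lambda_1$ and $\lambda_2$. So with probability at least $1/2$,
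$$u(\lambda_2)-u(\lambda_1)\ge n\kappa_1/(2M).$$
With $S=X^TX$, the derivative of $u$ is
$$1+\operatorname{tr}\big[\Sigma S(S+\mu I)^{-2}\big]=1+\|\Phi(\mu)\|_F^2,$$
which is non-increasing in $\mu$. Hence $1+\|\Phi(\lambda)\|_F^2\ge M/6$ with probability at least $1/2$.

Given $X$, the responses are independent with variances at least $1$. The test response also has conditional variance at least $1$. Therefore
$$R_n(\lambda)\ge1+\mathbb E\|\Phi(\lambda)\|_F^2\ge M/12>2L^2,$$
a contradiction. ∎

### A.3 Nearly Singular Designs

We use the $\varepsilon$-net theorem (Blumer et al., 1989) in the following form. Consider a class of sets with VC dimension at most $D$, each of probability at least $p$. There is an absolute constant $C$ such that, if
$$k\ge \frac Cp\Big(D\log\frac2p+\log\frac2\eta\Big),$$
then $k$ i.i.d. points meet every set in the class with probability at least $1-\eta$.

*Proof of Lemma 3.* Let $B$ be computed from the first $n$ samples at penalty $\lambda$, and put $W=\|B\|/\lambda$. In each case covered by the lemma, with penalty $\mu\ge\lambda$,
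$$\Phi\Phi^T\preceq\Sigma^{1/2}(X^TX+\mu I)^{-1}\Sigma^{1/2}\preceq B/\lambda .$$
So $|\delta|\le L+\sqrt W\,|\vec y|$. Since $\||\vec y|\|_8\le L\sqrt{n+1}\lesssim\rho^{-1}$, it suffices to prove $\|W\|_4\lesssim\rho^{-8}$.

If $s_1\le\kappa$, regularity gives $W\le s_1/\lambda\le2\rho^{-4}$. So suppose $s_1>\kappa$. By (1) and (3),
$$3n\ge(2KL)^A\log(e\chi_n),\qquad W\le s_1/\lambda\le2\chi_n\rho^{-4}.$$
We claim that for some $c>0$ with $1/c\lesssim1$,
$$\|B\|\lesssim nH\quad\text{with probability at least }1-3e^{-cn}.\tag{19}$$
On this event, $W\lesssim n^2\rho^{-4}\le\rho^{-8}$. Its complement has probability at most $\chi_n^{-4}$ when $A$ is large. So (19) implies the lemma.

To prove (19), set aside the last $k=\lfloor n/(4M)\rfloor$ of the $n$ samples. Let $\widetilde B$ be the matrix $B$ of the first $\tilde n=n-k$ samples.

*Step 1: few directions are poorly covered.* The function $g(t)=t(\tilde n-\mathrm{df}_1(t))$ satisfies $g(\kappa)=\lambda-k\kappa$. For $t\ge\kappa$, its derivative is $\tilde n-\mathrm{df}_2(t)\ge3n/(4M)$. Thus $\kappa\le\kappa_{\tilde n}(\lambda)\le2\kappa$, and $(\tilde n,\lambda)$ is $2M$-stable. Its value of $\rho$ is at most $\tilde n^{-1/2}$, which is small. By Lemma 1, $\operatorname{tr}\widetilde B\le4H$ with probability at least $1/2$.

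Let $\psi=\sum_j\min(1,b_j/H)$, where $b_j$ are the eigenvalues of $\widetilde B$. Deleting a sample adds a positive semidefinite matrix of rank at most one to $\widetilde B$. By interlacing, this raises $\psi$ by an amount in $[0,1]$. So replacing a sample changes $\psi$ by at most $1$.

McDiarmid's inequality bounds each tail of $\psi-\mathbb E\psi$ at level $t$ by $e^{-2t^2/n}$. Since $\psi\le4$ with probability at least $1/2$, we get $\mathbb E\psi\le4+\sqrt n$. Hence, for any $\gamma\in(0,1)$ with $1/\gamma\lesssim1$,
$$\mathbb P(\psi>\gamma n)\le e^{-\gamma^2n/2}.$$

Condition on the first $\tilde n$ samples, and suppose $\psi\le\gamma n$. Let $E$ be the span of the eigenvectors with $b_j>H$. Let $B^\circ$ agree with $\widetilde B$ on $E^\perp$ and vanish on $E$. Then $\dim E\le\gamma n$ and $\operatorname{tr}B^\circ\le nH$.

*Step 2: the remaining samples cover $E$.* Let $p=1/(8K^2)$. For unit vectors $v\in E$, define
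$$\mathcal A_v=\{z:\ |\langle v,z\rangle|\ge1/2,\ \ z^TB^\circ z\le nH/p\}.$$
By the Paley–Zygmund inequality and $\mathbb E\langle v,z\rangle^4\le2K^2$, the first condition has probability at least $2p$. By Markov's inequality, the second fails with probability at most $p$. So $\mathbb P(\mathcal A_v)\ge p$.

Each $\mathcal A_v$ is a union of two half-spaces with normals in $E$, intersected with one fixed set. The VC dimension of the class is thus at most an absolute multiple of $\dim E+1$. Take $\gamma=c_0p/(M\log(2/p))$, with $c_0>0$ a sufficiently small absolute constant. By the $\varepsilon$-net theorem, the $k$ reserved samples meet every $\mathcal A_v$ with probability at least $1-2e^{-c_0pn/M}$. Suppose they do.

Take any $v=v_1+v_2\in E\oplus E^\perp$ with
$$v^TB^{-1}v=v^T\widetilde B^{-1}v+\lambda^{-1}\sum_{\tilde n<i\le n}\langle z_i,v\rangle^2\le1.$$
Then $v_2^T\widetilde B^{-1}v_2\le1$, so $|v_2|^2\le H$. If $v_1\ne0$, choose a reserved sample $z_i\in\mathcal A_{v_1/|v_1|}$. Cauchy–Schwarz gives $\langle z_i,v_2\rangle^2\le nH/p$, and we also have $\langle z_i,v\rangle^2\le\lambda\le H$. Therefore
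$$|v_1|\le2|\langle z_i,v_1\rangle|\lesssim\sqrt{nH}.$$
So $|v|^2\lesssim nH$ for every such $v$, which proves (19). ∎

### A.4 Very Small Penalties

*Proof of Lemma 4.* In this proof, a subscript $0$ marks quantities computed from $n$ samples at $\lambda_0$. By Lemma 2, $(n,\lambda_0)$ is $M$-stable. Put
$$\tau=\rho_0^4\max(\kappa_0,s_d),\qquad\lambda=\lambda_0+\tau .$$
By (3), $0\le\kappa-\kappa_0\le M\tau/n\le M\rho_0^4(s_j+\kappa_0)$ for every $j$. Hence $\rho_0/(1+M\rho_0^4)\le\rho\le\rho_0$ and $\max(\kappa,s_d)\le2\max(\kappa_0,s_d)$. So $\lambda$ is regular.

Apply Lemma 1 at $\lambda_0$, once for each choice of the last sample. By (4), on an event $\mathcal G$ of probability $1-O(\rho_0^{29})$,
$$\|B_0\|\lesssim\rho_0H_0,\qquad\|G_0\|\le\operatorname{tr}G_0\le2/\kappa_0,\qquad\|\Phi_0\|_F^2\lesssim n\rho_0^{5/3}\le\rho_0^{-1/3}.$$
The resolvent identity gives two expressions for the change in the estimator:
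$$\delta-\delta_0=-\tau\,\Phi_0G\vec y=-\tau\lambda^{-1}B\,\Sigma^{-1}\Phi_0\vec y .$$

**Case (1): $s_d\le2M\kappa_0$.** Here $\tau\lesssim\rho_0^4\kappa_0$. The first expression and $G\preceq G_0$ give $|\delta-\delta_0|\lesssim\rho_0^{23/6}|\vec y|$ on $\mathcal G$.

**Case (2): $s_d>2M\kappa_0$.** Here $\mathrm{df}_1(\kappa_0)-\mathrm{df}_2(\kappa_0)\le n/(2M)$. By stability,
$$\lambda_0/\kappa_0=n-\mathrm{df}_1(\kappa_0)\ge n/(2M),$$
so $H_0\le2M\lambda_0$. Also $B/\lambda\preceq B_0/\lambda_0$ and $\tau=\rho_0^4s_d$. The second expression gives the same bound on $\mathcal G$.

Since $\mathbb E|\vec y|^2\le nL^2\lesssim\rho_0^{-2}$, in both cases $\||\delta-\delta_0|\mathbf 1_{\mathcal G}\|_2\lesssim\rho_0^{17/6}$. By Lemma 3 and Cauchy–Schwarz, $\mathbb E[|\delta|^2\mathbf 1_{\mathcal G^c}]\lesssim\rho_0^4$. Finally $\mathbb E|\delta_0|^2\le2L^2$, so
$$\mathbb E|\delta|^2\le\mathbb E|\delta_0|^2+O(\rho_0^{17/6}).\qquad∎$$
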